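\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\MCerr}{\operatorname{MCerr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}

\title{Instance-Adaptive Multicalibration by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Morgenstern, Roth, and Zhang showed that one efficient online algorithm can have
multicalibration error $\widetilde O(T^{2/3})$ on every sequence, and as little as
$\widetilde O(\sqrt T)$ when the conditional means are close to simple scores. We give a short
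proof of their theorem, with the same complexity measure and the same logarithmic factors. The
idea is to separate learning from discretization. A forecaster on a fixed grid keeps itself
unbiased on every time interval and every range of forecast values. Its forecasts are then
rounded by a deterministic rule that never looks at the outcomes. The analysis is one application
of Markov's inequality followed by counting. We also carry the proof over to the original
algorithm, unchanged.
\end{abstract}

\section{Introduction}\label{sec:intro}

A forecaster is calibrated if the outcomes average to $v$ over the rounds on which it predicts
$v$ \citep{dawid,fv}. It is multicalibrated if this remains true inside each of a given family of
groups \citep{hkrr}. Against an adversary, the optimal cumulative multicalibration error over $T$
rounds is $\widetilde\Theta(T^{2/3})$ \citep{nrrx,clnr}. For independent tosses of a single coin,
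on the other hand, error $\widetilde O(\sqrt T)$ is achievable.

\citet[Theorem~1]{hmrz} proved that a single algorithm attains both rates, and a range of rates
between them. Their bound depends on how closely the conditional means follow scores that take few
values and whose thresholds are cheap linear combinations of groups. Their algorithm learns over
a tree of bins that grows during play. Its analysis uses a minimax theorem, a first-order regret
bound for sleeping experts, and two applications of Freedman's inequality with peeling. It then
solves a quadratic inequality for each bin and sums the solutions over ranges of distances. This
leaves a question:
\begin{quote}
\emph{Does the learner have to know about the tree, or can the instance-adaptive bound be obtained
by rounding the output of an ordinary forecaster?}
\end{quote}

Rounding is enough. Call a set of rounds a \emph{rectangle} if it consists of the rounds in some
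time interval whose forecasts lie in some interval of values. There are polynomially many
rectangles, so a standard betting argument makes the forecasts nearly unbiased on all of them.
Two observations then give the theorem. First, the rounds that are rounded to any one bin form a
rectangle, however the tree grows. This removes the need for sleeping experts. Second, the
forecasts that are far from all $K$ values of a score form only $K+1$ rectangles. They can
therefore be counted all at once by a linear inequality, with no bin-by-bin estimate and no sum
over distances.

The complete proof is in Section~\ref{sec:proof} and cites no regret, minimax, or martingale
concentration theorem. Since \citet{hmrz} state their theorem for their own algorithm,
Section~\ref{sec:original} proves it for that algorithm as well. Only that section uses an outside
result, namely the regret bound of the subroutine that their algorithm calls.

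\subsection{Related Work}

The theorem and the complexity measures are due to \citet{hmrz}. We keep three of their ideas:
dyadic bins with capacity $L/w^2$, the use of a threshold representation to detect bias far from a
score, and the choice of the cutoff between near and far. Our contribution is the reduction to
rectangles and the shorter analysis that it permits.

\citet{llr} obtained adaptive bounds without contexts, concurrently with \citet{hmrz}. They too
bound the use of each bin by its distance from a central value. They build on the forecaster of
\citet{hlss}, which rounds a fine forecast to a fixed partition, and they adapt through doubling
and stationarity tests. \citet{hmrz2} treat multiclass prediction and adapt to a different
quantity, the affine dimension of the means.

Our base forecaster is assembled from known parts. Forecasting so that a bettor cannot profit is
the defensive forecasting of \citet{vs} and \citet{vts}. Randomizing between two neighbors at a
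sign change goes back to \citet{foster} and was used for multicalibration by \citet{gjnpr}. The
product update and its logarithmic estimate are those of \citet{cms}. \citet{nrrx} give
unbiasedness on any polynomial family of events, and \citet{rs} apply it to all intervals of
forecast values. \citet{okoroafor} proves a high-probability second-order multicalibration bound
by a potential argument close to ours. Lemma~\ref{lem:rect} is a guarantee of this known kind; we
prove it to keep the paper self-contained.

\section{Online Multicalibration and Rounding to Bins}\label{sec:setup}

\subsection{Protocol and Error}

In round $t\in[T]$ the learner sees a context $x_t\in\mathcal X$, commits to a finitely supported
distribution on $[0,1]$, and draws its prediction $p_t$ from it. Nature then reveals
$y_t\in[0,1]$. Let $\cH_{t-1}$ be the whole history before the draw, including $x_t$ and the
committed distribution. Given $\cH_{t-1}$, the learner's fresh randomness is independent of $y_t$.
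Put $\mu_t:=\E[y_t\mid\cH_{t-1}]$. We include the learner's earlier random draws in the history;
if Nature reacts only to the public transcript, this does not change $\mu_t$.

Fix a finite family $\cG$ of groups $g:\mathcal X\to\{0,1\}$, and let
$\bar\cG:=\cG\cup\{\mathbf 1\}$ and $L:=\log(eT|\bar\cG|)\ge1$. A \emph{block} is a nonempty set
of consecutive rounds. The letter $C$ denotes universal constants.

\begin{definition}[Multicalibration error]
\[
\MCerr_\cG(T):=\max_{g\in\cG}\sum_{v\in\{p_1,\dots,p_T\}}
\Bigl|\sum_{t:p_t=v}g(x_t)(y_t-v)\Bigr|.
\]
\end{definition}

\subsection{Bins with capacities}

Let $D:=\lfloor\frac12\log_2T\rfloor+1$, so that $\sqrt T<2^D\le2\sqrt T$. For $d=0,\dots,D$ put
$w_d:=2^{-d}$. The \emph{bins} of depth $d$ are the intervals $[kw_d,(k+1)w_d)$ for $0\le k<2^d$,
the last one closed at $1$. The bins of all depths form a binary tree. We write $r_I$ and $w_I$
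for the midpoint and width of $I$. Distinct bins have distinct midpoints.

Every round will be placed in one bin. A bin $I$ is \emph{full} once it holds
$\lceil L/w_I^2\rceil$ rounds, a number that is at most $2L/w_I^2$. Given a base forecast $q_t$, we
place round $t$ in the widest bin that contains $q_t$ and is not yet full, and we predict its
midpoint. Such a bin exists because the capacity at depth $D$ exceeds $T$.

\subsection{The algorithm}

The base forecasts lie on the grid of midpoints of the depth-$D$ bins. A \emph{test} is a tuple
$\tau=(g,S,J,d,\sigma)$ consisting of a group $g\in\bar\cG$, a block $S$, a nonempty set $J$ of
consecutive grid points, a depth $d$, and a sign $\sigma=\pm1$. If the base forecast in round $t$
is $q$, the test stakes the signed fraction
\[
\beta_{\tau,t}(q):=\tfrac14\,\sigma w_d\,g(x_t)\,\mathbf 1[t\in S,\ q\in J]
\]
of its wealth on $y_t-q$, and pays a small fee that covers the grid spacing:
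\begin{equation}\label{eq:wealth}
W_{\tau,0}:=1,\qquad
W_{\tau,t}:=W_{\tau,t-1}\bigl(1+\beta_{\tau,t}(q_t)(y_t-q_t)-w_D|\beta_{\tau,t}(q_t)|\bigr).
\end{equation}
The following rule lets the learner keep the total wealth from growing in expectation.

\begin{lemma}[Sign-change rule]\label{lem:sign}
Given a partition of $[0,1]$ into bins and a real number $a_I$ for each bin, there is a
distribution on at most two bins such that $\E[a_I(y-r_I)]\le\E[|a_I|w_I]$ for all $y\in[0,1]$.
\end{lemma}

\begin{proof}
If $a_I\le0$ for the leftmost bin, choose it and set $v=0$. Otherwise, if $a_I\ge0$ for the
rightmost bin, choose it and set $v=1$. Otherwise two adjacent bins have $a_I>0\ge a_{I'}$. Mix
them so that $\E[a_I]=0$, and let $v$ be their common endpoint. In each case $\E[a_I](y-v)\le0$
and $v$ is an endpoint of the chosen bin, so
$\E[a_I(y-r_I)]\le\E[a_I(v-r_I)]\le\E[|a_I|w_I]$.
\end{proof}

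\begin{algorithm}[H]
\SetAlgoNoLine
\For{$t=1,\dots,T$}{
Given $x_t$, let $a_t(q):=\sum_\tau W_{\tau,t-1}\beta_{\tau,t}(q)$ for each grid point $q$\;
Draw a depth-$D$ bin by Lemma~\ref{lem:sign} with $a_I=a_t(r_I)$, and let $q_t$ be its midpoint\;
Place round $t$ in the widest non-full bin containing $q_t$, and predict its midpoint $p_t$\;
Given $y_t$, update the wealths by \eqref{eq:wealth}\;
}
\caption{Forecast, then round}\label{alg}
\end{algorithm}

\medskip\noindent
The rounding step does not feed back into the wealths. A round takes
$O(|\bar\cG|\,T\log(2T))$ arithmetic operations (Appendix~\ref{app:time}).

\section{Why Rounding Works: Intuition from a Constant Mean}

Suppose that $\mu_t=\mu$ in every round, and fix a width $w$.

\paragraph{Step 1: Rectangles have little bias.}
No test becomes rich, so a rectangle with $N$ rounds has bias $O(wN+L/w)$. The rounds in a bin of
width $w$ form a rectangle with $N=O(L/w^2)$, so the bin contributes $O(L/w)$ to the error.

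\paragraph{Step 2: Few bins fill.}
The rounds with $q_t>\mu+20w$ form a single rectangle, whose bias relative to $\mu$ is at least
$20wN$. This forces $N=O(L/w^2)$, which is enough to fill only $O(1)$ bins of width $w$. The same
holds below $\mu-20w$, and there are $O(1)$ bins in between. Hence each depth contributes
$O(L/w)$. No bin with $w<\sqrt{L/T}$ can fill, so the total is $O(\sqrt{TL})$.

\section{The Complexity Measures}

These definitions are those of \citet{hmrz}, with their margin parameter fixed at $1/4$ as in
their theorem.

\begin{definition}[Representable score]
A score $f:\mathcal X\to[0,1]$ is \emph{$(K,B)$-representable} on a block $S$ if it takes at most
$K$ values on $\{x_t:t\in S\}$ and, for each $r\in[0,1]$, some
$h_r=\sum_{g\in\bar\cG}\alpha_{r,g}\,g$ with $\sum_g|\alpha_{r,g}|\le B$ satisfies, for all
$t\in S$,
\[
h_r(x_t)\ge\tfrac34\ \text{ if }f(x_t)\ge r,\qquad
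h_r(x_t)\le-\tfrac34\ \text{ if }f(x_t)<r .
\]
\end{definition}
Note that $|h_r|\le B$, and therefore $B\ge3/4$.

\begin{definition}[Cost of a scored partition]
A \emph{scored partition} $(\cP,f)$ is a partition $\cP$ of $[T]$ into blocks, together with a
$(K_S,B_S)$-representable score $f_S$ on each $S\in\cP$. Its residuals are
\[
\mathsf R_{S,d}(f_S):=\sum_{t\in S}\bigl(|\mu_t-f_S(x_t)|-w_d\bigr)_+,\qquad
\mathsf R_S(f_S):=\sum_{t\in S}|\mu_t-f_S(x_t)| .
\]
Put $\mathsf M(\cP,f):=1+\sum_SB_SK_S$ and
$\mathsf A(\cP,f):=\sum_S\sqrt{B_SK_S\mathsf R_S(f_S)}$. The cost at depth $d$ is
\[
\Psi_d^{\rm res}:=\inf_{(\cP,f)}\ \sum_{S\in\cP}
\Bigl[B_SK_S+\sqrt{B_SK_S\,\mathsf R_{S,d}(f_S)\,w_d/L}\Bigr].
\]
\end{definition}

\section{Main Theorem and a Marginal Corollary}

\begin{theorem}[The bounds of \citealp{hmrz}]\label{thm:main}
Let $\Theta_0:=1$ and $\Theta_d:=\min\{2^d,\,Tw_d^2/L,\,\Psi_{d-1}^{\rm res}\}$ for $1\le d\le D$.
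With probability at least $1-1/T$, Algorithm~\ref{alg} satisfies
\[
\MCerr_\cG(T)\le C\min\Bigl\{T^{2/3}L^{1/3},\
\sum_{d=0}^D\min\bigl\{\sqrt{TL\Theta_d},\,L\Theta_d/w_d\bigr\}\Bigr\}
\]
and, simultaneously for all scored partitions,
\[
\MCerr_\cG(T)\le C\min\Bigl\{T^{2/3}L^{1/3},\
\sqrt{TL\,\mathsf M(\cP,f)}+(TL)^{1/3}\mathsf A(\cP,f)^{2/3}\Bigr\}.
\]
The same holds for the dynamic-bin algorithm of \citet{hmrz}.
\end{theorem}

A constant score is $(1,1)$-representable, with $h_r=\pm\mathbf 1$. Substituting constant scores
into the second bound recovers the marginal rates of \citet{hmrz} and \citet{llr}.

\begin{corollary}[Nearly stationary means]
On the same event, the error is $O(\sqrt{kTL})$ if $\mu_t$ is constant on each of $k$ blocks that
partition $[T]$. It is also $O\bigl(\sqrt{TL}+(TL\min_v\sum_t|\mu_t-v|)^{1/3}\bigr)$.
\end{corollary}

\section{Proof of the Main Theorem}\label{sec:proof}

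\paragraph{Proof Overview.}
Let $F_d$ be the number of depth-$d$ bins that fill, and let $N_d(S)$ be the number of rounds of
$S$ placed at depth $d$. Lemma~\ref{lem:rect} bounds the bias of every rectangle, and everything
after it is deterministic. Lemma~\ref{lem:error} bounds the error in terms of the $F_d$.
Lemma~\ref{lem:load} bounds $N_d(S)$, and hence $F_d$. A geometric series finishes the proof.

\subsection{From Unbiased Rectangles to Calibration}

\begin{lemma}[Rectangles are nearly unbiased]\label{lem:rect}
With probability at least $1-1/T$, the following holds for every $g\in\bar\cG$, block $S$,
interval $J\subseteq[0,1]$, and depth $d$. For $Q=\{t\in S:q_t\in J\}$, and for both $z=y$ and
$z=\mu$,
\begin{equation}\label{eq:rect}
\Bigl|\sum_{t\in Q}g(x_t)(z_t-q_t)\Bigr|\le4w_d|Q|+\frac{40L}{w_d}.
\end{equation}
\end{lemma}

\begin{proof}
Each factor in \eqref{eq:wealth} has the form $1+u$ with $|u|\le w_d/2\le1/2$, so wealths are
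positive. In round $t$ the total wealth increases by at most
$a_t(q_t)(y_t-q_t)-w_D|a_t(q_t)|$. Given $\cH_{t-1}$, the forecast $q_t$ is independent of $y_t$,
so by Lemma~\ref{lem:sign} this increase has conditional mean at most $0$.

For the analysis, define $W'_{\tau,t}$ by \eqref{eq:wealth} with $y_t-\mu_t$ in place of
$y_t-q_t$. By the same independence, each of its factors has conditional mean at most $1$. Thus
$\E\sum_\tau(W_{\tau,T}+W'_{\tau,T})\le2n$, where the number of tests is
\[
n\le|\bar\cG|\cdot T^2\cdot4^D\cdot2(D+1)\le16|\bar\cG|T^{7/2}.
\]
By Markov's inequality, with probability at least $1-1/T$ every $W_{\tau,T}$ and $W'_{\tau,T}$ is
at most $2nT\le e^{5L}$.

We may assume $Q\neq\emptyset$ and replace $J$ by the set of grid points in it. Since
$\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and the fee and $u^2$ are each at most $w_d^2/4$, the test
$\tau=(g,S,J,d,\sigma)$ gives
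\[
5L\ge\log W_{\tau,T}\ge\frac{\sigma w_d}4\sum_{t\in Q}g(x_t)(y_t-q_t)-\frac{w_d^2}2|Q| .
\]
Using both signs, $|\sum_Qg(x_t)(y_t-q_t)|\le2w_d|Q|+20L/w_d$. The wealths $W'$ give the same
bound for $|\sum_Qg(x_t)(y_t-\mu_t)|$. The triangle inequality gives the case $z=\mu$.
\end{proof}

For the rest of this section, assume that the event of Lemma~\ref{lem:rect} holds.

\begin{lemma}[Error from full bins]\label{lem:error}
$\displaystyle\MCerr_\cG(T)\le C\Bigl(L+\sum_{d=1}^D\frac{LF_{d-1}}{w_d}\Bigr)$.
\end{lemma}

\begin{proof}
Consider a bin $I$ that is used. Let $S$ be the block that starts just after its parent fills (at
round $1$ for the root) and ends when $I$ fills (at round $T$ if it never does). Throughout $S$
all proper ancestors of $I$ are full, so the rounds placed in $I$ are exactly
$Q=\{t\in S:q_t\in I\}$. We have $|Q|\le2L/w_I^2$, and $|q_t-r_I|\le w_I/2$ on $Q$. So
\eqref{eq:rect} gives, for every group,
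\[
\Bigl|\sum_{t:p_t=r_I}g(x_t)(y_t-r_I)\Bigr|\le\frac92w_I|Q|+\frac{40L}{w_I}\le\frac{49L}{w_I}.
\]
Now sum over the used bins. At most $2F_{d-1}$ of them have depth $d\ge1$, since each has a full
parent.
\end{proof}

\subsection{Counting the Rounds at One Depth}

\begin{lemma}[Load of one block]\label{lem:load}
Let $f$ be $(K,B)$-representable on a block $S$. Fix $d$, and write $w=w_d$ and
$R=\mathsf R_{S,d}(f)$. Then
\[
\frac{w^2}L\,N_d(S)\le C\Bigl(BK+\sqrt{BKRw/L}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $V=\{f(x_t):t\in S\}$ and $\varepsilon_t=(|\mu_t-f(x_t)|-w)_+$, so that
$\sum_{t\in S}\varepsilon_t=R$. Fix $\ell\ge20B\ge15$. Call a point \emph{near} if it is within
$\ell w$ of $V$, and \emph{far} otherwise.

The near points meet at most $K(2\ell+2)$ bins of depth $d$. Each holds at most $2L/w^2$ rounds,
so near forecasts contribute at most $K(4\ell+4)L/w^2$ to $N_d(S)$.

The far points of $[0,1]$ form at most $K+1\le2K$ disjoint intervals. Let $J$ be one of them and
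fix $r\in J$. For $t\in S$ and $q\in J$, the value $f(x_t)$ lies outside $J$, so it is on the same
side of $q$ as of $r$. Therefore
\begin{equation}\label{eq:point}
\tfrac34\dist(q,V)\le h_r(x_t)\bigl(f(x_t)-q\bigr)\le h_r(x_t)(\mu_t-q)+B(w+\varepsilon_t).
\end{equation}
Take $q=q_t$ and sum over $Q=\{t\in S:q_t\in J\}$. Expanding $h_r$ into groups and applying
\eqref{eq:rect},
\[
\tfrac34\ell w|Q|\le B\Bigl(5w|Q|+\frac{40L}w+\sum_{t\in Q}\varepsilon_t\Bigr).
\]
As $B\le\ell/20$, this rearranges to
$|Q|\le\frac{4L}{w^2}+\frac{2B}{\ell w}\sum_{t\in Q}\varepsilon_t$. Adding up the far intervals
and the near forecasts,
\[
\frac{w^2}L\,N_d(S)\le K(4\ell+12)+\frac{2BRw}{\ell L}\le5K\ell+\frac{2BRw}{\ell L}.
\]
Choose $\ell=20B+\sqrt{BRw/(KL)}$.
\end{proof}

\subsection{Summing over Depths}\label{sec:sum}

\begin{proof}[Proof of Theorem~\ref{thm:main} for Algorithm~\ref{alg}]
If $L>T$, every claimed bound is at least $T$ and there is nothing to prove. Assume $L\le T$.

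Each full bin of depth $d$ contributes at least $L/w_d^2$ to $N_d([T])$, so
$F_d\le w_d^2N_d([T])/L$. We can bound $N_d([T])$ by $T$, or by adding Lemma~\ref{lem:load} over
the blocks of any scored partition. Since there are $2^d$ bins of depth $d$, we get
$F_d\le\min\{2^d,\,Tw_d^2/L,\,C\Psi_d^{\rm res}\}$. Hence $F_{d-1}\le C\Theta_d$, and
Lemma~\ref{lem:error} gives
\begin{equation}\label{eq:master}
\MCerr_\cG(T)\le C\sum_{d=0}^D\frac{L\Theta_d}{w_d}
=CL+C\sum_{d=1}^D\min\Bigl\{\frac L{w_d^2},\ Tw_d,\ \frac{L\Psi_{d-1}^{\rm res}}{w_d}\Bigr\}.
\end{equation}
For all $d\ge0$ we have $\Theta_d\le Tw_d^2/L$, that is, $L\Theta_d/w_d\le\sqrt{TL\Theta_d}$. So
\eqref{eq:master} is already the depth-wise bound of the theorem.

The other bounds follow from one estimate. For $\lambda\ge0$ and $\gamma\ge1/2$,
\begin{equation}\label{eq:geo}
\sum_d\min\{Tw_d,\ \lambda w_d^{-\gamma}\}\le6\,T(\lambda/T)^{1/(1+\gamma)} .
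\end{equation}
Indeed, with $w_*=(\lambda/T)^{1/(1+\gamma)}$, the terms with $w_d\le w_*$ add up to at most
$2Tw_*$, and the rest to at most $Tw_*/(1-2^{-\gamma})$. Taking $(\lambda,\gamma)=(L,2)$ bounds
the last sum in \eqref{eq:master} by $6T^{2/3}L^{1/3}$.

For a scored partition with costs $\mathsf M$ and $\mathsf A$, we have
$\Psi_{d-1}^{\rm res}\le\mathsf M+\mathsf A\sqrt{2w_d/L}$. The $d$th term of that sum is then at
most
\[
\min\{Tw_d,\ L\mathsf M\,w_d^{-1}\}+\min\{Tw_d,\ \mathsf A\sqrt{2L}\,w_d^{-1/2}\}.
\]
By \eqref{eq:geo} these add up to at most $6\sqrt{TL\mathsf M}+6(2TL)^{1/3}\mathsf A^{2/3}$.
Finally, the term $CL$ is absorbed because $L\le\min\{T^{2/3}L^{1/3},\sqrt{TL\mathsf M}\}$.
\end{proof}

\section{The Same Bounds for the Dynamic-Bin Algorithm}\label{sec:original}

It remains to prove the last sentence of Theorem~\ref{thm:main}. Nothing above depends on this
section. The dynamic-bin algorithm tests single bins rather than ranges, so here we keep two more
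steps of \citet{hmrz}: the appeal to a regret bound and the sum of inverse squared distances.

\subsection{The Algorithm and Its Subroutine}

The algorithm maintains a partition of $[0,1]$ into \emph{active} bins, initially the root. It
predicts $r_I$ with probability $\pi_{t,I}$, which is zero for inactive bins. Write
$N_S(I):=\sum_{t\in S}\pi_{t,I}$. A bin is replaced by its children as soon as
$N_{[t]}(I)\ge L/w_I^2$, which cannot happen at depth $D$. Thus $N_{[T]}(I)\le2L/w_I^2$.

There is an expert $j=(s,g,I,\sigma)$ for each start time $s$, group $g\in\bar\cG$, bin $I$, and
sign $\sigma$. It is awake when $t\ge s$ and $I$ is active. Its loss is then
$\frac12-\frac13\phi_{t,j}$, where
\[
\phi_{t,j}:=g(x_t)\pi_{t,I}\bigl(\sigma(y_t-r_I)-w_I\bigr),\qquad|\phi_{t,j}|\le\tfrac32\pi_{t,I}.
\]
The awake experts are weighted by AdaNormalHedge with prior $\nu_j\propto s^{-2}$. The weighted
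average of their $\phi_{t,j}$ has the form $\widehat\phi_t=\sum_I\pi_{t,I}(a_I(y_t-r_I)-b_Iw_I)$,
with known coefficients $|a_I|\le b_I$. The algorithm uses any $\pi_t$ that makes
$\widehat\phi_t\le0$ for every outcome. One exists by Lemma~\ref{lem:sign}.

We use the following guarantee \citep[Theorems~1 and~3]{ls}. For losses in $[0,1]$, let $\rho_t$
be the weighted average loss minus the loss of $j$ when $j$ is awake, and $0$ otherwise. Then for
every $s'\le T$,
\begin{equation}\label{eq:anh}
\sum_{t\le s'}\rho_t\le\Bigl(\Lambda_j\sum_{t\le s'}|\rho_t|\Bigr)^{1/2},\qquad
\Lambda_j:=3\Bigl(\log\tfrac1{\nu_j}+\log\bigl(\tfrac52+\tfrac32\log(1+T)\bigr)+1\Bigr).
\end{equation}
There are at most $4\sqrt T$ bins, so $1/\nu_j\le16|\bar\cG|T^{5/2}$ and $\Lambda_j\le CL$.

\subsection{Transferring the Proof}

\begin{lemma}[Bias of one bin]\label{lem:bin}
There is a universal $c\ge1$ such that, with probability at least $1-1/T$, for every
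$g\in\bar\cG$, bin $I$, block $S$, and $\eta\in[w_I,1]$, the sums
\[
\sum_{t\in S:\,p_t=r_I}g(x_t)(y_t-r_I)\qquad\text{and}\qquad
\sum_{t\in S}\pi_{t,I}\,g(x_t)(\mu_t-r_I)
\]
are both at most $c(\eta N_S(I)+L/\eta)$ in absolute value.
\end{lemma}

\begin{proof}
Write $N=N_S(I)$. We first bound $Z:=\sum_S\pi_{t,I}g(x_t)(y_t-r_I)$ on every run. For this we may
assume that $I$ is active throughout $S=\{s,\dots,s'\}$, since inactive rounds contribute nothing.
Put $j=(s,g,I,\sigma)$ and $Y:=-\sum_S\widehat\phi_t\ge0$. On $S$ we have
$3\rho_t=\phi_{t,j}-\widehat\phi_t$, so \eqref{eq:anh} and the AM--GM inequality give
\[
\sigma Z-w_IN+Y\le\sqrt{3\Lambda_j(\tfrac32N+Y)}\le\eta(\tfrac32N+Y)+\Lambda_j/\eta .
\]
Since $w_I\le\eta\le1$, we get $|Z|\le\frac52\eta N+CL/\eta$.

The two sums in the lemma equal $Z+\sum_S\xi_t$, where respectively
$\xi_t=(\mathbf 1[p_t=r_I]-\pi_{t,I})g(x_t)(y_t-r_I)$ and $\xi_t=\pi_{t,I}g(x_t)(\mu_t-y_t)$. In
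both cases $|\xi_t|\le1$, and given $\cH_{t-1}$ the variable $\xi_t$ has mean $0$ and second
moment at most $\pi_{t,I}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the variable
$\exp(\pm\eta\sum_S\xi_t-\eta^2N)$ has mean at most $1$ for each fixed $g,I,S,\eta$. With
$\eta\in\{w_0,\dots,w_D\}$ there are at most $32|\bar\cG|T^3\le e^{5L}/T$ such variables. By
Markov's inequality, all of them are at most $e^{5L}$ with probability at least $1-1/T$. Taking
logarithms, and rounding a general $\eta$ down to a power of two, gives
$|\sum_S\xi_t|\le\eta N+10L/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for the dynamic-bin algorithm]
Now let $F_d$ count the depth-$d$ bins that split, and let $N_d(S)$ be the sum of $N_S(I)$ over
the bins of depth $d$. As before, $N_d$ is additive over blocks and
$F_dL/w_d^2\le N_d([T])\le T$. So Section~\ref{sec:sum} applies once we check the conclusions of
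Lemmas~\ref{lem:error} and~\ref{lem:load} on the event of Lemma~\ref{lem:bin}.

With $S=[T]$ and $\eta=w_I$, each bin contributes at most $3cL/w_I$ to the error of any group.
Every used bin other than the root has a parent that split. This gives Lemma~\ref{lem:error}.

For Lemma~\ref{lem:load}, keep the notation of its proof but take $\ell\ge4(c+1)B\ge6$. For a bin
$I$ of depth $d$, put $\delta_I:=\dist(r_I,V)$ and $R_I:=\sum_{t\in S}\pi_{t,I}\varepsilon_t$, so
that $\sum_IR_I\le R$. At most $K(2\ell+1)$ bins have $\delta_I\le\ell w$. For any other bin,
$\eta:=\delta_I/(4(c+1)B)$ lies in $[w,1]$. Sum \eqref{eq:point} over $S$, with $q=r=r_I$ and
weights $\pi_{t,I}$. Lemma~\ref{lem:bin} gives
\[
\tfrac34\delta_IN_S(I)\le B\bigl((c+1)\eta N_S(I)+cL/\eta+R_I\bigr),
\qquad\text{so}\qquad
N_S(I)\le\frac{\ell^2L}{2\delta_I^2}+\frac{2BR_I}{\ell w}.
\]
The midpoints are $w$ apart, so over these bins
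$\sum_I\delta_I^{-2}\le2K\sum_{k\ge0}((\ell+k)w)^{-2}\le4K/(\ell w^2)$. Altogether
\[
\frac{w^2}L\,N_d(S)\le2K(2\ell+1)+2K\ell+\frac{2BRw}{\ell L}\le7K\ell+\frac{2BRw}{\ell L}.
\]
Choosing $\ell=4(c+1)B+\sqrt{BRw/(KL)}$ gives Lemma~\ref{lem:load}.
\end{proof}

\appendix

\section{Running Time of Algorithm~\ref{alg}}\label{app:time}

Fix $(g,J,d,\sigma)$. Among the tests whose block contains $t$, the wealth before round $t$
depends only on the start $s\le t$ of the block, and each start has $T-t+1$ possible ends. Their
total wealth is therefore $(T-t+1)U_t$, where $U_1=1$ and $U_{t+1}=1+m_tU_t$, and $m_t$ is their
common factor in \eqref{eq:wealth}. (\citet{hmrz2} use a recursion of the same form to handle all
start times.) It suffices to store these $O(|\bar\cG|\,T\log(2T))$ numbers $U_t$. Each adds a
constant to $a_t(\cdot)$ on a range of grid points, so prefix sums give all the values $a_t(q)$
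within the same bound.

\end{document}
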